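# WHAT THE VALUE CATALYST IS WORTH: A THRESHOLD AT TWICE THE FREEZING POINT OF SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a softmax head with orthogonal key and value directions, the value is known to act as a catalyst: once it is partly learned, gradient descent can find the key. We ask how many samples a learner saves by being *handed* the value. Take $L$ Gaussian tokens in dimension $d$, inverse temperature $\beta=b\sqrt{2\log L}$, and a hint within distance $L^{-\kappa}$ of the value direction. We prove that the statistical-query cost of the key is $dL^{\gamma(b,\kappa)+o(1)}$, for an explicit exponent $\gamma$ attained by a polynomial-time estimator. The softmax freezes at $b=1$, but the hint saves a power of $L$ if and only if $b>2$ and $\kappa>0$. With the exact value, the exponent passes through five phases: it rises from zero to one, stays at one for $1\le b\le2$, and falls back towards zero. Correlational queries never obtain this saving. Without computational limits, $2d-2$ samples always suffice. The lower bound rests on a label-preserving exchange of two tokens.

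## 1 INTRODUCTION

A softmax head
$$y=\sum_{i=1}^L\mathrm{softmax}(\beta\langle w^\star,x_i\rangle)_i\,\langle u^\star,x_i\rangle$$
has two unknown directions, a key $w^\star$ and a value $u^\star$. Anonymous (2027) showed that, for Gaussian tokens and $w^\star\perp u^\star$, no function of the key scores correlates with $y$. Nevertheless, a student whose value has overlap $\mu$ with $u^\star$ feels a key gradient proportional to $\mu$. They call this the *value catalyst*. For fixed $L$ it yields the key from $\Theta(d)$ samples.

That result concerns one algorithm. We ask what the value is worth to the best algorithm. For fixed $L$ the saving is at most a constant factor, so we let the context grow.

**Result.** Put $\beta=b\sqrt{2\log L}$. Efficient statistical-query (SQ) learning of the key costs $dL^{\gamma+o(1)}$ samples, with the following exponents.

| Inverse temperature | Value unknown | Value given exactly |
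|---|---|---|
| $0<b\le 1/2$ | $2b^2$ | $2b^2$ |
| $1/2\le b\le1$ | $1-2(1-b)^2$ | $1-2(1-b)^2$ |
| $1\le b\le2$ | $1$ | $1$ |
| $2\le b\le8/3$ | $1$ | $1-(b-2)^2/2$ |
| $b\ge8/3$ | $1$ | $(b-\sqrt{b^2-2b})^2-1$ |

Theorem 1 also covers every intermediate accuracy of the hint. In particular, a constant overlap $\mu<1$ never changes the exponent.

**The source of the threshold.** Here is a heuristic for the number two. For $b>1$ and moderately small $h$, the top token holds all but $h$ of the attention with probability about $h^{1/b}$. Its value is then within about $h$ of the label. So are the values of about $Lh$ other tokens. Averaging the tokens in this window therefore costs $dLh/h^{2/b}$ samples, and narrowing the window pays exactly when $b>2$. Our main work is to prove that no other query does better.

**Organisation.** Section 2 defines the problem and Section 3 states the main theorem. Section 4 gives the estimators and Section 5 the steps of the lower bound. Section 6 treats weaker and stronger learners. Proofs are in Appendix A.

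**Contributions.**

1. The exact context-length exponent for every $b>0$ and every hint accuracy, with the sharp linear dependence on $d$ (Theorem 1).
2. An exchange inequality that bounds how well a label can single out a token (Lemma 4).
3. Polynomial separations between correlational, general SQ and unrestricted learners of one head (Propositions 1 and 2).

**Related work.** *Learning attention.* The closest work is Anonymous (2027), whose model we use. Its upper bounds fix $L$ and $\beta$, and its lower bounds decrease with $L$. Troiani et al. (2025) and Duranthon et al. (2025) give sharp asymptotics at bounded length. Our quantity $\mathcal I$ below is the one that drives the state evolution of the former. Arnaboldi et al. (2025) study how length affects SGD. Levien (2026) studies EM for the hard-max head and obtains a sufficient sample size of order $dL^2\log^6L$ when key and value are aligned. Our window weights resemble the E-step weights in that paper. The lower bounds of Chen & Li (2024) concern the number of heads.

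*Freezing.* The softmax weights form a random energy model (Derrida, 1981). It freezes at $b=1$, and its fluctuations change at $b=1/2$ (Bovier et al., 2002). Giorlandino & Goldt (2025) apply this model to attention at initialisation, and Levien & GrandPre (2026) to learning from extremal data. To our knowledge, the transitions at $b=2$ and $b=8/3$ are new.

*Statistical queries.* We use the average-correlation method of Feldman et al. (2017) and the conditional Hermite coefficients of Damian et al. (2024). Diakonikolas et al. (2025) prove a related bound, $\tilde\Omega(\sqrt d/\alpha^2)$, for noiseless regression with an $\alpha$ fraction of clean labels.

## 2 SETUP AND THE HINTED SOFTMAX UNIT

Throughout, $L\to\infty$, $\ell=\log L$, and $\beta=b\sqrt{2\ell}$ with $b>0$ fixed. We assume $L^{1/A}\le d\le L^A$ for an arbitrary fixed $A$.

**Definition 1 (Hinted unit).** Let $w^\star,u_0,u_1\in\mathbb R^d$ be orthonormal. Let $u^\star=\mu u_0+\delta u_1$, where $\mu,\delta\ge0$ and $\mu^2+\delta^2=1$. The rows $x_i$ of $X\in\mathbb R^{L\times d}$ are independent standard Gaussians. Put
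$$s=Xw^\star,\quad v^0=Xu_0,\quad v^1=Xu_1,\quad v=\mu v^0+\delta v^1,$$
$$W_i=e^{\beta s_i},\quad Z=\sum_iW_i,\quad a_i=W_i/Z,\quad y=\langle a,v\rangle .$$
The learner knows $b$, $\delta$ and the *hint* $u_0$, and sees samples $(X,y)$. The hint has *accuracy* $\kappa=\lim\log(1/\delta)/\ell\in[0,\infty]$.

Write $P=\sum_ia_i^2$. Let $Z_{-i},P_{-i},y_{-i}$ be the same quantities computed without token $i$. The residual of token $i$ is
$$c_i=v_i-y=(1-a_i)(v_i-y_{-i}).$$

**Definition 2 (SQ oracle; Feldman et al., 2017).** Given a query $\phi(X,y)\in[0,1]$ with mean $\bar\phi$, the oracle $\mathrm{VSTAT}(n)$ returns $\bar\phi$ up to an error of at most $\max\{1/n,\sqrt{\bar\phi(1-\bar\phi)/n}\}$.

The parameter $n$ plays the role of the sample size.

## 3 THE HINT HELPS EXACTLY WHEN $b>2$

Let $f(b)=\max_{|x|\le1}(1-x^2+2bx)$. It equals $1+b^2$ for $b\le1$ and $2b$ for $b\ge1$. Put
$$\gamma_0(b)=1+f(2b)-2f(b),$$
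which is the middle column of the table. Note that $\gamma_0\le\min(2b^2,1)$. Define $\gamma(b,\kappa)=\gamma_0(b)$ for $b\le1$, and
$$\gamma(b,\kappa)=\min_{0\le r\le\kappa/(2b)}\max\{1-2(b-2)r+2r^2,\ 2r+r^2\}\qquad(b>1).\tag{1}$$

**Theorem 1 (Exact cost of the key).** *Fix $\varepsilon>0$ and write $\gamma=\gamma(b,\kappa)$.*

*(a) With $n=dL^{\gamma+\varepsilon}$ samples, a polynomial-time estimator achieves $\|\hat w-w^\star\|\to0$ in probability. It can also be run with $O(d\log n)$ queries to $\mathrm{VSTAT}(n)$. The exponent $\gamma_0$ is attained without the hint.*

*(b) Let $(w^\star,u_1)$ be a uniformly random orthonormal pair in $u_0^\perp$, and let $n=dL^{\gamma-\varepsilon}$. There are $c>0$ and a valid $\mathrm{VSTAT}(n)$ oracle against which every algorithm making at most $\exp(L^c)$ queries outputs a unit vector with $\langle\hat w,w^\star\rangle\to0$ in probability.*

For $1<b\le2$ the minimiser in (1) is $r=0$. For $b>2$ the first branch decreases until $r=(b-2)/2$, and it dominates the second until $r=b-1-\sqrt{b^2-2b}$. The minimiser is therefore
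$$r_*=\min\Big\{\frac{\kappa}{2b},\ \frac{b-2}2,\ b-1-\sqrt{b^2-2b}\Big\}\le\frac13 .$$
The last two entries cross at $b=8/3$. This proves the following.

**Corollary 1 (Threshold).** *We have $\gamma(b,\kappa)<\gamma_0(b)$ if and only if $b>2$ and $\kappa>0$. The exponent $\gamma(b,\infty)$ is the last column of the table.*

## 4 TWO MOMENT ESTIMATORS ATTAIN THE EXPONENT

The first estimator is the value-then-key cascade of Anonymous (2027), with the label replaced by its sign.

**Lemma 1 (Sign statistic).** *There are $\theta_1,\theta_2\ge L^{(1-\gamma_0)/2-o(1)}$ such that*
$$\mathbb E\Big[\mathrm{sgn}(y)\sum_ix_i\Big]=\theta_1u^\star,\qquad \mathbb E\Big[\mathrm{sgn}(y)\sum_ix_ix_i^\top\Big]=\theta_2(u^\star w^{\star\top}+w^\star u^{\star\top}).$$

The second averages the tokens whose hinted value is close to the label.

**Lemma 2 (Window statistic).** *Let $b>2$, $\kappa>0$, $r=r_*$ and $h=\max(L^{-2br},\delta)$. Put*
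$$K_i=\exp\Big(-\frac{(\mu v_i^0-y)^2}{2h^2}\Big),\qquad Y=\sum_iK_i\,(I-u_0u_0^\top)x_i .$$
*Then $\mathbb EY=\theta w^\star$ with $\theta\ge L^{-2r-r^2-o(1)}$. Uniformly over unit vectors $e$,*
$$\mathbb E\langle Y,e\rangle^2\le L^{o(1)}\big(L^{1-2br}+L^{-2r-r^2}\big).$$

## 5 A TOKEN EXCHANGE GIVES THE MATCHING LOWER BOUND

The learner sees $\Lambda=(y,v^0)$ directly, while $S=(s,v^1)\in\mathbb R^{2L}$ is hidden. We also reveal a faint copy $g$ of $S$. Let $m=1/\ell$ and $\bar m=\sqrt{1-m^2}$, and write
$$S=mg+\bar mz,$$
where $g=(g^s,g^v)$ and $z=(z^s,z^v)$ are independent standard Gaussians. Put
$$\mathcal F=\sigma(\Lambda,g),\qquad \mathcal I=\mathbb E\,\big\|\mathbb E[z\mid\mathcal F]\big\|^2 .$$

The first step bounds a token's posterior mean by its influence on the label.

**Lemma 3 (Influence bound).** *Let $\omega_i=a_ic_i/(\sum_ja_j^2c_j^2)^{1/2}$. There is a random variable $\Gamma\ge0$, with $\|\Gamma\|_p\le C_p\beta$ for every finite $p$, such that*
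$$|\mathbb E[z_i^s\mid\mathcal F]|+|\mathbb E[z_i^v\mid\mathcal F]|\le\mathbb E\big[\Gamma\,(|\omega_i|+a_i/\sqrt P)\mid\mathcal F\big].$$

The second step shows that the posterior cannot tell which token has the influence. The label is determined by $\sum_kW_kc_k=0$. When $c_ic_j>0$, we can swap two terms of this sum without changing the label. Let $s^{ij}$ agree with $s$ except that
$$s^{ij}_i=s_j+\Delta,\qquad s^{ij}_j=s_i-\Delta,\qquad \Delta=\beta^{-1}\log(c_j/c_i).$$
Let $\varphi$ be the density of $s$ given $g$, and let $Z_1=L^{f(b)}$. Define
$$R_i=\sum_{j\ne i:\ c_ic_j>0}\frac{\varphi(s^{ij})\,Z(s^{ij})}{\varphi(s)\,Z(s)},\qquad \rho_i=\frac{\min(1,W_i|c_i|/Z_1)}{\sum_k\min(1,W_k|c_k|/Z_1)} .$$
Thus $R_i$ is the relative weight of the rival explanations in which another token plays the part of token $i$.

**Lemma 4 (Exchange inequality).** *For every bounded random variable $\xi$ and every $i$,*
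$$\mathbb E\big(\mathbb E[\xi\mid\mathcal F]\big)^2\le2\,\mathbb E\frac{\xi^2}{1+\rho_iR_i}.$$

The right side involves no posterior, and it can be estimated by large deviations.

**Theorem 2 (Posterior mean).** $\mathcal I\le L^{-\gamma(b,\kappa)+o(1)}$.

The last step turns this first-order bound into a bound at all Hermite degrees. Let $\mathrm H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^{2L}$.

**Lemma 5 (All degrees).** *There is an event $T$, determined by $(S,v^0)$, with $\Pr(T^c)\le1/(dL^2)$ and the following property. Put $\zeta_\alpha=\mathbb E[1_T\mathrm H_\alpha(S)\mid\Lambda]$ and $\lambda_k=\sum_{|\alpha|=k}\mathbb E\zeta_\alpha^2$. Then, for some $C=C(b,A)$ and all $k\ge1$,*
$$\lambda_k\le\min\big\{C\ell^{4k}(\mathcal I+1/L),\ L^C\sqrt k\big\}.$$

## 6 CORRELATIONAL AND UNRESTRICTED LEARNERS

The label enters a square-loss gradient only through queries $\mathbb E[y\,\phi(X)]$. Such queries miss the saving.

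**Proposition 1 (Correlational queries).** *Let $b\ge1$ and $\delta=0$. Theorem 1(b) holds with $n=dL^{1-\varepsilon}$ for algorithms that ask only for $\mathbb E[y\,\phi(X)]$, with $\mathbb E\phi^2\le1$ and tolerance $\sqrt{\mathbb Ey^2/n}$.*

On the other side, the whole factor $L^\gamma$ is computational.

**Proposition 2 (Identifiability).** *For all $L\ge2$ and $\beta>0$, and with no hint, $2d-2$ samples almost surely determine $(w^\star,u^\star)$.*

## 7 DISCUSSION

The value can be used in two ways. It can be correlated with the label, which needs only constant overlap. This is the mechanism of Anonymous (2027), and at the level of exponents such an overlap costs no more than the key does. The value can also identify the attended token. That use needs polynomial accuracy and a head well past freezing. Theorem 1 shows that, for statistical queries, no third use improves the exponent.

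**Limitations.** The lower bound is for SQ algorithms, not for all polynomial-time algorithms. Factors $L^{o(1)}$ are not tracked. Tokens are isotropic Gaussians, and labels are scalar and noiseless. Proposition 2 uses exact real labels. We report no experiments.

## A DEFERRED PROOFS

### A.1 Auxiliary estimates

Fix a small $\eta>0$. We write $B\lesssim B'$ if $B\le L^{C\eta}B'$ for large $L$, where $C$ depends only on $b$. Letting $\eta\to0$ gives the $o(1)$ terms in the statements.

We use the following dimension-free facts about a standard Gaussian vector $z$ (Nualart, 2006, Chapter 1). For a smooth vector field $V$, put $\mathrm d^*V=\langle z,V\rangle-\operatorname{div}V$.

- Integration by parts: $\mathbb E[\psi\,\mathrm d^*V]=\mathbb E\langle\nabla\psi,V\rangle$ and $\mathbb E(\mathrm d^*V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}[(\nabla V)^2]$.
- Meyer's inequality: $\|\mathrm d^*V\|_p\le C_p(\|V\|_p+\|\nabla V\|_p)$ for $1<p<\infty$, with Euclidean and Hilbert–Schmidt norms inside.
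- Poincaré's inequality: $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$.
- Hypercontractivity: $\|N_t\psi\|_2\le\|\psi\|_{1+t^2}$, where $N_t$ multiplies Hermite degree $k$ by $t^k$.

Put $Z_2=L^{f(2b)/2}$, so that $Z_1/Z_2=L^{(1-\gamma_0)/2}\ge1$.

**Lemma 6 (Random energy estimates).** *The following hold outside an event of superpolynomially small probability.*

*(R1) If $x^2+V^2\le1-2\eta$, every unit lattice square within distance $5$ of $\sqrt{2\ell}\,(x,V)$ contains at least $L^{1-x^2-V^2-\eta}$ of the points $(s_j,v_j)$.*

*(R2) $\sum_j\min(1,W_j/Z_1)\le L^\eta$.*

*(R3) $\min_iZ_{-i}\gtrsim Z_1$ and $\sum_jW_j^2\min(1,c_j^2)\gtrsim Z_2^2$.*

*In addition, with probability $1-o(1)$:*

*(R4) $Z\le L^\eta Z_1$ and $\sum_jW_j^2\le L^\eta Z_2^2$.*

*Proof.* There are $O(\ell)$ squares in (R1), each of Gaussian measure $L^{-x^2-V^2+o(1)}$. Chernoff's bound gives the claim.

For $\lambda=\min(1,1/b)$ we have $L\,\mathbb EW_1^\lambda=L^{1+\lambda^2b^2}=Z_1^\lambda$. Since $\min(1,t)\le t^\lambda$, the sum in (R2) has mean at most one, and Chernoff's bound applies again. Also $\mathbb EZ^\lambda\le Z_1^\lambda$. Markov's inequality, at $b$ and at $2b$, gives (R4).

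For (R3), use (R1) with $V=0$ and with $x=\min(b,1-2\eta)$ or $x=\min(2b,1-2\eta)$. Choose the square with $v$-range $[1,2]$ if $y\le0$, and $[-2,-1]$ otherwise. Its tokens have $|c_j|\ge1$. ∎

### A.2 Upper bounds

*Proof of Lemma 1.* Terms even in $v$ have mean zero. So do terms linear in a coordinate orthogonal to $w^\star$ and $u^\star$. Since $\mathbb E[\mathrm{sgn}(y)v_i\mid s]=\sqrt{2/\pi}\,a_i/\sqrt P$, the identities hold with
$$\theta_1=\sqrt{2/\pi}\;\mathbb EP^{-1/2},\qquad\theta_2=\sqrt{2/\pi}\;\mathbb E\big[P^{-1/2}(\langle a,s\rangle-\bar s)\big].$$
Here $\bar s=L^{-1}\sum_is_i$ may be subtracted because it is centred and independent of $a$.

The entropy of $a$ is at most $\ell$. Together with Jensen's inequality, this gives $\beta\langle a,s\rangle\ge\log(Z/L)\ge\beta\bar s$, so both integrands are nonnegative. By (R3), (R4) and $f(b)>1$, with probability $1-o(1)$ we have $P^{-1/2}\gtrsim Z_1/Z_2$ and $\langle a,s\rangle-\bar s\ge1$. ∎

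*Proof of Lemma 2.* Note that $h=L^{-2br+o(1)}$, $\delta\le h$ and $\mu\to1$.

*Mean.* The $u_1$-component of $\mathbb EY$ vanishes by the symmetry $(v^0,v^1)\mapsto-(v^0,v^1)$. Components orthogonal to $w^\star,u_0,u_1$ vanish by independence. So $\mathbb EY=\theta w^\star$ with $\theta=L\,\mathbb E[s_1K_1]$.

Put $\tau=1-a_1$ and $\hat c_i=\mu v_i^0-y=c_i-\delta v_i^1$. Given $s$, the variable $\hat c_1$ is a centred Gaussian with variance
$$q^2=\mu^2\tau^2(1+P_{-1})+\delta^2P=\tau^2(1+P_{-1})+\delta^2(1-2\tau).$$
Hence $\mathbb E[K_1\mid s]=(1+q^2/h^2)^{-1/2}$. Since $\partial_{s_1}\tau=-\beta a_1\tau$, integration by parts gives
$$\theta=L\beta\,\mathbb E\left[\frac{a_1\tau\,\big(\tau(1+P_{-1})-\delta^2\big)}{h^2\,(1+q^2/h^2)^{3/2}}\right].\tag{2}$$

Let $Q=hW_1/Z_{-1}$, so that $h/\tau=h+Q$. Apply (R3) and $\min(1,t)\le t^\lambda$ with $\lambda=(1+r)/b\le1$. This gives
$$\mathbb E\min(1,Q)\lesssim L^{-(1+r)^2}.\tag{3}$$

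The integrand of (2) is negative only if $\tau<\delta^2$. In that case it is at least $-h^2$, and $Q\ge1$. By (3), its negative part has mean $\lesssim h^2L^{-(1+r)^2}$.

If $1\le Q\le2$, then $\tau\in[h/3,h]$ and the integrand exceeds a positive constant. With probability $1-o(1)$ we have $1\le Z_{-1}\le L^\eta Z_1$. Given such a $Z_{-1}$, the condition $1\le Q\le2$ places $s_1$ in an interval of length $(\log2)/\beta$ inside $[0,(1+r+O(\eta))\sqrt{2\ell}]$. This has probability $\gtrsim L^{-(1+r)^2}$. For small $\eta$ the positive part dominates, so $\theta\gtrsim L^{-2r-r^2}$.

*Second moment.* We may take $e\perp u_0$. Differentiate in the Gaussian vector $Xe$, keeping $X(I-ee^\top)$ fixed. Then $\langle Y,e\rangle=\mathrm d^*K+\operatorname{div}K$. The field $K$ depends on $Xe$ only through $y$, so $\nabla K$ has rank at most one. Thus $\operatorname{tr}[(\nabla K)^2]=(\operatorname{div}K)^2$, and
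$$\mathbb E\langle Y,e\rangle^2\le2\,\mathbb E\|K\|^2+4\,\mathbb E(\operatorname{div}K)^2 .$$
The $i$th partial derivative of $y$ is $a_i(\beta c_i\langle e,w^\star\rangle+\delta\langle e,u_1\rangle)$. Therefore
$$|\operatorname{div}K|\le\sum_ia_iK_i\frac{|\hat c_i|}h\Big(\beta\frac{|\hat c_i|}h+\beta|v_i^1|+1\Big).$$
Terms with $|\hat c_i|>\ell h$ or $|v_i^1|>\ell$ are superpolynomially small in $L^2$. The others sum to at most $O(\ell^3)\|K\|$. Finally, $q\ge\mu\tau$ gives $\mathbb E\|K\|^2\le2L\,\mathbb E\min(1,h/\tau)$. By (3), this is $\lesssim Lh+L^{-2r-r^2}$. ∎

*Proof of Theorem 1(a).* Suppose $\mathbb E\langle Y,e\rangle^2\le\sigma^2$ for all unit $e$. Then the empirical mean of $Y$ has mean squared error at most $d\sigma^2/n$.

$\mathrm{VSTAT}(n)$ achieves the same accuracy up to a factor $O(\log n)$, by dyadic splitting (cf. Feldman, 2017). Let $Y'$ be the positive or negative part of one coordinate. For $0\le k\le\log_2(2\sqrt n)$, query $Y'/(2^k\sigma)$ restricted to $2^{k-1}\sigma<Y'\le2^k\sigma$, dropping the lower constraint when $k=0$. This query has mean at most $4^{1-k}$, so each piece of $\mathbb EY'$ is found within $2\sigma/\sqrt n$. The omitted tail has mean at most $\sigma/\sqrt n$.

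If $b>2$ and $\kappa>0$, use the statistic of Lemma 2. It has $\sigma^2/\theta^2\le L^{\gamma+o(1)}$, so its normalised mean converges to $w^\star$.

In all other cases $\gamma=\gamma_0$. To attain $\gamma_0$, first use $Y=\mathrm{sgn}(y)\sum_ix_i$, for which $\sigma^2=L$. By Lemma 1 this gives a unit vector $\bar u=u^\star+o(1)$. On fresh samples, use
$$Y=\mathrm{sgn}(y)\sum_i\langle\bar u,x_i\rangle(I-\bar u\bar u^\top)x_i .$$
Again $\sigma^2=L$, and $\mathbb EY=\theta_2(w^\star+o(1))$. Since $L/\theta_2^2\le L^{\gamma_0+o(1)}$, normalising finishes the proof. ∎

### A.3 The posterior mean

*Proof of Lemma 3.* Condition on $(v^0,v^1,g)$ and differentiate in $z^s$. Put $\beta'=\beta\bar m$. The gradient $\nabla y=\beta'(a_ic_i)_i$ is parallel to $\omega$, and $\sum_i\omega_i=0$. Since $\omega$ is the normalisation of $(W_i(v_i-y))_i$,
$$\nabla\omega=\beta'(I-\omega\omega^\top)(\operatorname{diag}\omega-a\omega^\top).$$
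Hence $\operatorname{div}\omega=-\beta'\sum_j\omega_j^3$ and $\|\nabla\omega\|_{HS}\le2\beta$. Meyer's inequality gives $\|\langle z^s,\omega\rangle\|_p\le C_p\beta$.

The field $e_i-\omega_i\omega$ is orthogonal to $\nabla y$. Integration by parts shows that $\mathrm d^*(e_i-\omega_i\omega)$ has conditional mean zero given $y$. So $z_i^s$ has the same conditional mean as
$$\mathrm d^*(\omega_i\omega)=\omega_i\Big(\langle z^s,\omega\rangle+2\beta'\sum_j\omega_j^3-\beta'\langle a,\omega\rangle\Big)-\beta'\omega_i^2+\beta'a_i .$$
In absolute value this is at most $(|\langle z^s,\omega\rangle|+4\beta)|\omega_i|+\beta a_i$.

Now condition on $(s,v^0,g)$ instead. Then $y$ depends on $z^v$ only through the standard Gaussian $N=\langle a,z^v\rangle/\sqrt P$. So, given $y$, the variable $z_i^v$ has the same conditional mean as $Na_i/\sqrt P$.

Take $\Gamma=|\langle z^s,\omega\rangle|+|N|+4\beta$ and apply the tower property. ∎

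*Proof of Lemma 4.* Condition on $(v^0,v^1,g)$. The map $s\mapsto s^{ij}$ swaps $W_ic_i$ and $W_jc_j$. It therefore fixes $y$ and swaps $\rho_i$ with $\rho_j$. It is a smooth involution of the open set $\{c_ic_j>0\}$.

Its derivative is a transposition matrix plus $\Delta'(y)(e_i-e_j)\nabla_sy^\top$, where $\Delta'(y)=\beta^{-1}(1/c_i-1/c_j)$. Its absolute Jacobian is thus
$$1+\Big(\frac1{c_i}-\frac1{c_j}\Big)(a_jc_j-a_ic_i)=1-a_i-a_j+a_j\frac{c_j}{c_i}+a_i\frac{c_i}{c_j}=\frac{Z(s^{ij})}{Z(s)} .\tag{4}$$
Changing variables in each term of $R_i$ gives, for every $\psi\ge0$,
$$\mathbb E[\psi(y)\rho_iR_i]=\sum_{j\ne i}\mathbb E[\psi(y)\rho_j;\ c_ic_j>0]\le\mathbb E\psi(y).$$
Hence $\mathbb E[1+\rho_iR_i\mid\mathcal F]\le2$. The conditional Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2.*

*Step 1: a good event.* Let $G$ be the event that (R1)–(R3) hold, that $\Gamma\le L^\eta$, and that all coordinates of $s,v,v^1,g$ are at most $5\sqrt\ell$ in absolute value. Then $\Pr(G^c)\le L^{-10}$. On $G$, (R3) gives
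$$|\omega_i|+a_i/\sqrt P\lesssim\xi_i:=\min(1,W_i/Z_2).$$
Off $G$ we use $\sum_i(|\omega_i|+a_i/\sqrt P)^2\le4$ and the moment bound on $\Gamma$. Lemma 3 then gives
$$\mathcal I\lesssim L^{-1}+\sum_i\mathbb E\big(\mathbb E[\xi_i1_G\mid\mathcal F]\big)^2 .$$

*Step 2: an inexact hint hides very dominant tokens.* Let $O_i=\delta\ell^{-2}W_i/Z_{-i}$ and $C_i=\{O_i<e\}$. We claim that
$$\mathbb E[\xi_i1_G\mid\mathcal F]\lesssim\mathbb E[\xi_i1_{G\cap C_i}\mid\mathcal F]+\Pr(G^c\mid\mathcal F).\tag{5}$$
This is trivial if $\delta=0$. Otherwise let $B_k=\{e^k\le O_i<e^{k+1}\}$ for $k\ge0$. On $G$, only $k=O(\ell)$ can occur.

On $B_k$, lower $s_i$ by $k/\beta$ and call the new weight $a_i'$. Then add $\delta^{-1}(a_i/a_i'-1)(v_i-y_{-i})$ to $v_i^1$. This map fixes $y=y_{-i}+a_i(v_i-y_{-i})$. It sends $B_k$ injectively into $B_0$, with Jacobian $a_i/a_i'\ge1$.

We compare densities given $g$, starting from a point of $G$. Since $a_i/a_i'-1\le\delta/\ell^2$, the coordinate $v_i^1$ moves by at most $10\ell^{-3/2}$. Its density changes by a factor $1+o(1)$. The new $s_i$ is at least $\beta^{-1}\log Z_{-i}\ge1\ge mg_i^s$, so its density does not decrease. Therefore
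$$\Pr(B_k\cap G\mid\mathcal F)\le2\Pr(B_0\mid\mathcal F).$$
On $B_0\cap G$ we have $W_i\ge Z_{-i}$, and so $\xi_i\gtrsim1$. Since $B_0\subset C_i$, summing over $k$ proves (5).

Lemma 4 now yields
$$\mathcal I\lesssim L^{-1}+\sum_i\mathbb E\Big[\frac{\xi_i^2}{1+\rho_iR_i};\ G\cap C_i\Big].\tag{6}$$
We may also assume $|v_i-y_{-i}|\ge L^{-3}$, since the complement has probability at most $L^{-3}$.

*Step 3: counting rivals.* Fix $i$ and define $x,V,t,\vartheta$ by
$$s_i=x\sqrt{2\ell},\quad v_i=V\sqrt{2\ell},\quad1-a_i=L^{-t},\quad\min(1,|v_i-y_{-i}|)=L^{-\vartheta}.$$
Put $D=(t+\vartheta)/(2b)$. Put $p=2bx-f(b)$, so that $W_i/Z_1=L^p$, and let $p_-=\min(p,0)$ and $p_+=\max(p,0)$.

From here on, derived inequalities between exponents hold up to $O(\eta)$. By (R3) and the definition of $C_i$,
$$0\le t\le\min(p_+,\kappa).$$
In particular, all these exponents are bounded in terms of $b$. From $W_i|c_i|/Z_1\ge L^{p-t-\vartheta}$ and (R2) we get
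$$\rho_i\gtrsim L^{p_--\vartheta},\qquad\text{and also}\qquad\xi_i\le L^{(1-\gamma_0)/2+p_-}.\tag{7}$$

Suppose $D^2+V^2\le1-2\eta$. Choose a lattice square whose $s$-range contains $-D\sqrt{2\ell}$, and whose $v$-range lies at distance between $1$ and $3$ from $v_i$ on the side away from $y$. By (R1) it holds $\gtrsim L^{1-D^2-V^2}$ tokens $j$.

Each of them has $c_j/c_i\ge1$ and $1\le|c_j|\le10\sqrt\ell$. So $\Delta=D\sqrt{2\ell}+o(1)$ and $s_j+\Delta=O(1)$. By (4), $Z(s^{ij})/Z(s)\ge1-a_i$. Also
$$\log\frac{\varphi(s^{ij})}{\varphi(s)}=\frac{s_i\Delta-(s_j+\Delta)\Delta+m\langle g^s,s^{ij}-s\rangle}{\bar m^2}=2xD\ell+O(\sqrt\ell).$$
Consequently
$$R_i\gtrsim L^{1-t-D^2-V^2+2xD}.\tag{8}$$

*Step 4: optimisation.* Define $J$ by
$$\frac{\xi_i^2}{1+\rho_iR_i}=L^{J}\cdot L^{x^2+V^2+\vartheta-1}.$$
The factor $L^{x^2+V^2}$ cancels the Gaussian density of $(s_i,v_i)$, and this pair is independent of $y_{-i}$. Over the ranges we have kept, $L^{x^2+V^2+\vartheta}$ therefore has expectation $O(\ell^2)$. By (6), it suffices to show that $J\le-\gamma$.

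Dropping $\rho_iR_i$ gives
$$J\le1-x^2+\min(0,\,4bx-f(2b))-V^2-\vartheta.\tag{9}$$
When $D^2+V^2\le1-2\eta$, (7) and (8) give
$$J\le-\gamma_0+(1-x^2+p_-+t)-2xD+D^2.\tag{10}$$

*Case 1: $b\le1$ or $x\le1$.* Let $b_1=\min(b,1)$. We have
$$1-x^2+p_-+t\le1-x^2+p\le-(x-b_1)^2.\tag{11}$$
The last step is an equality for $b\le1$. For $b>1$ it uses $2b(x-1)\le2(x-1)$.

If $p>0$, then (11) gives $1-x^2\le-t$. If $p\le0$, then $t=0$, and $1-x^2+\min(0,4bx-f(2b))\le0$ by the definition of $f$. Either way, (9) gives $J\le-2bD-V^2$.

This suffices unless $2bD+V^2<\gamma_0-2\eta$. In that case $D\le\gamma_0/(2b)\le b_1$, so $D^2\le2bD$ and (10) applies. Using (11) and maximising over $x$,
$$J\le-\gamma_0-(x-b_1)^2-2xD+D^2\le-\gamma_0+2D(D-b_1)\le-\gamma_0\le-\gamma .$$

*Case 2: $b>1$ and $x>1$.* Here $\gamma_0=1$ and $p_-=0$. Put $r=t/(2b)$. Then $r\le D$, $r\le\kappa/(2b)$ and $x\ge1+r$. By (9),
$$J\le-(2r+r^2)-\vartheta-V^2\le-2D-V^2.$$
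This suffices unless $2D+V^2<1-2\eta$. In that case $D<1/2$ and (10) applies:
$$J\le-x^2+2br-2xD+D^2 .$$
In this range the right side decreases in both $D$ and $x$. Substituting $D=r$ and $x=1+r$ gives $J\le-(1-2(b-2)r+2r^2)$. We also have $J\le-(2r+r^2)$. By (1), $J\le-\gamma$. ∎

### A.4 From the posterior mean to statistical queries

*Proof of Lemma 5.* The derivative of $y$ as $s$ moves in the direction $v$ is $\beta\sum_ia_ic_i^2>0$. Hence $y$ has a conditional density $\pi(y\mid v^0)$. Let $T$ be the event
$$\|s\|_\infty,\|v\|_\infty\le M\sqrt\ell,\qquad\max_iv_i-\min_iv_i\ge1,\qquad\pi(y\mid v^0)\ge L^{-M}.$$
For a large constant $M=M(A)$ we have $\Pr(T^c)\le1/(dL^2)$.

For $0<t<1$, let $g_t$ be a $t$-correlated Gaussian copy of $S$. Restrict the law of $(\Lambda,g_t)$ to $T$, and let $F_t$ be its density with respect to the product of the two unrestricted marginals. Write $\mathbb E_0$ for expectation under that product. Given $\Lambda$, the Hermite coefficients of $F_t$ are $t^{|\alpha|}\zeta_\alpha$.

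*The second bound.* Condition on $v^0,v^1,g_t$ and on the part of $s$ orthogonal to $v$. The remaining coordinate of $s$ is Gaussian with variance $1-t^2$, and $y$ is increasing in it. On $T$ its slope is at least $\beta\min_ia_i/(2\|v\|)\ge L^{-C}$. So the density of $y$ restricted to $T$ is at most $L^C/\sqrt{1-t^2}$. Dividing by $\pi(y\mid v^0)$ and enlarging $C$,
$$F_t\le L^C/\sqrt{1-t^2}.$$
Since $\mathbb E_0F_t\le1$, the same bound holds for $\mathbb E_0F_t^2=\sum_kt^{2k}\lambda_k$. Taking $t^2=k/(k+1)$ gives the second bound.

*The first bound.* Take $t=m$ and $F=F_m$, and let $\bar F$ be the density without restriction to $T$. Differentiating the Gaussian kernel gives $\nabla_g\log\bar F=(m/\bar m)\,\mathbb E[z\mid\mathcal F]$. Since $\bar F$ has mean one given $\Lambda$, Poincaré's inequality gives
$$\mathbb E_0(\sqrt{\bar F}-1)^2\le2\,\mathbb E\operatorname{Var}_g\sqrt{\bar F}\le\frac{m^2}{2\bar m^2}\,\mathcal I .$$
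As $(\sqrt{\bar F}-\sqrt F)^2\le\bar F-F$, it follows that $\mathbb E_0(\sqrt F-1)^2\le\mathcal I+1/L$.

Fix $\Lambda$, and let $q=1+m^2$ and $q'=2q/(2-q)$. By hypercontractivity and Hölder's inequality,
$$\|N_m(F-1)\|_2\le\|F-1\|_q\le\|\sqrt F-1\|_2\,\|\sqrt F+1\|_{q'} .$$
The last factor is $O(1)$, because $\|\sqrt F\|_{q'}^{q'}\le\|F\|_\infty^{q'/2-1}\le L^{O(m^2)}$. Squaring and averaging over $\Lambda$ gives $\sum_{k\ge1}m^{4k}\lambda_k\le C(\mathcal I+1/L)$. ∎

*Proof of Theorem 1(b).* Write a sample as $(\Lambda,X')$, where $X'$ holds the tokens projected on $u_0^\perp$. Let $U=(w^\star,u_1)$, so that $S=X'U$, and let $\mathbb E_U$ denote expectation under this model. Under the null law $\mathbb E_0$, the variable $\Lambda$ keeps its distribution and $X'$ is an independent Gaussian matrix. Take $\eta<\min(\varepsilon/4,1/(4A))$ and $\nu_0=L^\eta/\sqrt d$.

*Random frames.* For independent frames put $\nu=\|U^\top U'\|_{op}$. The Gram determinant of $(U,U')$ is at most $1-\nu^2$. By Gram–Schmidt it is a product of a $\mathrm{Beta}(\frac{d-3}2,1)$ and a $\mathrm{Beta}(\frac{d-4}2,1)$ variable. Hence
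$$\Pr(\nu^2>t)\le2(1-t)^{(d-4)/4}.$$
In particular $\Pr(\nu>\nu_0)\le2e^{-L^{2\eta}/8}$ and $\mathbb E(1-\nu)^{-4}=O(1)$. By rotation invariance these bounds also hold with $U'$ fixed.

*Average correlation.* Put $\Phi_{U,k}=\sum_{|\alpha|=k}\zeta_\alpha(\Lambda)\,\mathrm H_\alpha(X'U)$. Under the null law different degrees are orthogonal. The cross-covariance of $X'U$ and $X'U'$ has norm $\nu$, so Mehler's formula gives $\mathbb E_0[\Phi_{U,k}\Phi_{U',k}]\le\lambda_k\nu^k$.

Let $\mathcal A$ be a set of frames of measure at least $e^{-L^\eta}$, and write $\operatorname{av}$ for the average over $U\in\mathcal A$. Testing against a frame whose span contains the range of $\operatorname{av}U$ gives
$$\|\operatorname{av}U\|_{op}\le\nu_0+e^{L^\eta}\Pr(\nu>\nu_0)\le2\nu_0 .$$
Put $\chi^2=\sum_{k\ge1}\mathbb E_0(\operatorname{av}\Phi_{U,k})^2$. Since $\Phi_{U,1}$ is linear in $U$, Lemma 5 and Theorem 2 give
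$$\chi^2\le4\nu_0^2\lambda_1+\sum_{k\ge2}\lambda_k\nu_0^k+e^{2L^\eta}L^C\,\mathbb E[(1-\nu)^{-2};\,\nu>\nu_0]\le\frac{L^{3\eta-\gamma}}d=o(1/n).\tag{12}$$
Here we used $\ell^4\nu_0\to0$ for the sum, and Cauchy–Schwarz for the last term.

For $\phi$ polynomial in $X'$, with bounded coefficients depending on $\Lambda$, Hermite expansion gives
$$\operatorname{av}\mathbb E_U[1_T\phi]=\mathbb E_0\Big[\phi\,\Big(\zeta_0+\sum_{k\ge1}\operatorname{av}\Phi_{U,k}\Big)\Big].$$
Both sides integrate $\phi$ against finite signed measures with all exponential moments in $X'$. On the right this follows from (12) and Cauchy–Schwarz. Such measures are determined by these integrals, so the identity holds for all bounded measurable $\phi$.

Now let $0\le\phi\le1$. Both $\mathbb E_U[1_{T^c}\phi]$ and $\mathbb E_0[(1-\zeta_0)\phi]$ lie in $[0,\Pr(T^c)]$. Therefore
$$|\operatorname{av}\mathbb E_U\phi-\mathbb E_0\phi|\le\frac1{4n}+\chi\sqrt{\operatorname{Var}_0\phi}.\tag{13}$$

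*The oracle.* It answers $\mathbb E_0\phi$ whenever this is valid, and the true mean otherwise. If $\mathbb E_0\phi$ is invalid for $U$, Definition 2 implies
$$|\mathbb E_U\phi-\mathbb E_0\phi|>\max\big\{1/n,\ \sqrt{\operatorname{Var}_0\phi/(2n)}\big\}.$$
Apply (13) to the frames where this happens with a given sign. It shows that they have measure less than $e^{-L^\eta}$.

Fix the algorithm's random seed and run it on the null answers, for at most $\exp(L^{\eta/2})$ queries. By a union bound, all those answers are valid for a $1-o(1)$ fraction of frames. The resulting output does not depend on $U$, so its overlap with $w^\star$ tends to zero in probability. ∎

### A.5 The other two learners

*Proof of Proposition 1.* Expand $y=\sum_ky_{w,k}$ by Hermite degree in $s=Xw$. The term $y_{w,0}=L^{-1}\sum_iv_i$ does not depend on $w$, and $y_{w,1}$ is linear in $w$. We have $\mathbb E[y_{w,k}y_{w',k}]=\tilde\lambda_k\langle w,w'\rangle^k$, where the $\tilde\lambda_k$ are the Mehler coefficients of Anonymous (2027, Lemma 10). By hypercontractivity and $0\le a_1\le1$,
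$$\sum_k\tilde\lambda_kt^k=L\,\|N_{\sqrt t}\,a_1\|_2^2\le L^{1-2/(1+t)} .$$
Taking $t=1$ and $t=1/\ell$ gives $\tilde\lambda_k\le\min(1,e^2\ell^k/L)$.

So (12) holds for these coefficients with $\gamma=1$. Over any set of keys of measure at least $e^{-L^\eta}$, the average of $\mathbb E[(y-y_{w,0})\phi]$ has square at most $L^{3\eta-1}/d$. For $b\ge1$, (R3) and (R4) give $\mathbb Ey^2=\mathbb EP\ge L^{-o(1)}$, so this average is below the tolerance. Answer $\mathbb E[y_{w,0}\phi]$ whenever it is valid, and conclude as above. ∎

*Proof of Proposition 2.* Distinct orthonormal pairs $(w,u)$ define distinct analytic functions of $X$. Indeed, taking all tokens equal determines $u$, and then taking all but one token zero determines $w$.

We show by induction that, after $j$ samples, the wrong pairs consistent with the data are almost surely covered by countably many connected analytic manifolds of wrong pairs, each of dimension at most $2d-3-j$. This holds for $j=0$.

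For the inductive step, choose one point in each manifold. A fresh sample almost surely rules out all these points. So on each manifold the new constraint is the zero set of a nonzero analytic function. At each zero, some partial derivative in a local chart, possibly of order zero, vanishes and has nonzero gradient. The zero set is therefore covered by countably many analytic hypersurfaces.

After $2d-2$ samples no wrong pair remains. ∎
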